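# The Parametric Maximum Subtree Problem with Polynomial Weights of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rooted trees whose node weights depend on a single real parameter, and ask how often the maximum-weight subtree containing the root must change as the parameter varies. For linear weights, Carlson and Eppstein showed that there are at most $2n$ breakpoints. For polynomial weights of degree $s\ge2$, the standard argument gives $n^{O(\log s)}$. We prove a bound of $(ns)^{O(1)}$, with an absolute constant in the exponent. For rational coefficients, this gives a polynomial time algorithm for listing the optima, and for optimizing the subtree and the parameter together, even when the degree is part of the input. The bound holds for every logarithmic-depth formula of binary sums and maxima. It cannot be proved by counting crossings alone: if we assume only that every linear combination of the weights changes sign at most $s$ times, there may be $n^{\Omega(\log s/\log\log s)}$ optima. We also show that quadratic weights can already produce $\Omega(n^{1.11})$ breakpoints.

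## 1 Introduction

Let $T$ be a rooted tree with $n$ nodes, in which node $v$ has a weight $w_v(\lambda)$ that depends on one real parameter $\lambda$. By a *subtree* we mean a connected set of nodes containing the root. For a subtree $S$ let $w_S=\sum_{v\in S}w_v$, and define

$$F_T(\lambda)=\max_S w_S(\lambda).$$

We wish to describe this function, and to find an optimal subtree for every $\lambda$. If $F_v$ denotes the same function for the tree formed by $v$ and its descendants, and $x^+=\max(x,0)$, then

$$F_v=w_v+\sum_{c\in children(v)}F_c^+. \tag{1}$$

Carlson and Eppstein [5] solved this problem for linear weights in $O(n\log n)$ time, and used it to optimize convex functions of two criteria. In their setting each $F_v$ is convex, so each node changes state at most twice, and $F_T$ has at most $2n$ breakpoints.

Many natural problems have the same form, but with nonlinear weights:

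- A utility chooses both a price $\lambda$ and the part of its network to be upgraded. The net profit at a node is the price times the local demand at that price, minus the cost of the upgrade.
- Each node has a measurement $x_v$ and a prize $y_v$, and we seek a valuable subtree whose measurements lie near a common center. For even $s$, the weights $y_v-(x_v-\lambda)^s$ penalize deviation by its $s$th moment.
- The weights are analytic functions, and we need an answer with many correct bits. Replacing them by polynomials requires a degree that grows with the number of bits.

When the weights are polynomials of degree $s$, the functions $F_v$ are no longer convex. Each piece of $F_v$ may cross zero $s$ times, and each crossing creates a piece that may cross zero again at an ancestor. After balancing the computation, this argument loses a factor of $O(s)$ at each of $O(\log n)$ levels, for a total of $n^{O(\log s)}$. We show that these losses cannot compound: the number of pieces is polynomial in $n$ and $s$ together.

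For linear weights, polynomial bounds are known for graphs of bounded treewidth [7], and linear bounds for series-parallel orders [6] and monotone formulas [9]. Polynomial weights are usually treated by Davenport–Schinzel sequences [13], which use only the number of times that two functions cross. For instance, Gajjar and Radhakrishnan [8] bound the number of breakpoints of parametric shortest paths by $n^{\log n+O(\alpha(n)^s)}$. As we will show, information about crossings is not enough to prove our theorem.

Our proof instead follows the linear space spanned by the functions currently computed at one level of a formula. These spaces shrink as we approach the root. On suitable intervals, a space of dimension $k$ behaves like the polynomials of degree less than $k$, whatever its actual degree. We find the intervals using Wronskians, whose use for counting zeros goes back to Pólya [11]; see also [10, 15]. Our notion of a tame space is related to the Bernstein classes of Roytwarf and Yomdin [12], and our separate treatment of long ranges of scales resembles the use of annuli by Binyamini and Novikov [2].

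Our combinatorial bounds allow arbitrary real coefficients. Our algorithms take rational coefficients, listed densely, and their time is measured in bit operations. All constants hidden in $O$-notation are absolute.

## 2 New Results

All of our results concern a single parameter. We prove the following:

- A formula of depth $D$ with binary linear combination and maximum gates, whose leaves are polynomials of degree at most $s$, has $(s+1)^{O(1)}2^{O(D)}$ breakpoints.
- The parametric maximum subtree problem with weights of degree at most $s$ has $(ns)^{O(1)}$ breakpoints. For rational coefficients it can be solved in polynomial time.
- For $s\ge2$ there may be $\Omega(s\,n^{1.11})$ breakpoints.
- No bound polynomial in $n$ and $s$ holds for general continuous weights whose linear combinations change sign at most $s$ times.

The exponent in our upper bound is large, and we have not tried to optimize it.

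## 3 The Number of Breakpoints

### 3.1 Formulas

A *formula of depth $D$* is a complete binary tree with a real polynomial at each of its $2^D$ leaves. Each internal gate computes either the maximum of its two inputs or a fixed real linear combination of them. The root has depth zero. An incomplete formula can be padded to a complete one of the same depth.

Every gate computes a continuous piecewise polynomial function. A *breakpoint* of such a function is a point having no neighborhood on which the function is a single polynomial. An *event* of a formula is a breakpoint of any of its gates.

We will repeatedly use the following observation. Suppose that on some interval the gates at depth $j$ compute polynomials spanning a space $V$. At each point of the interval, a gate of smaller depth agrees with one of finitely many members of $V$. Hence all of its pieces on that interval belong to $V$.

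The next lemma is a form of Brent's balancing argument [4].

**Lemma 1.** *The function $F_T$ is computed by a formula of depth $O(\log n)$ whose leaves are sums of node weights.*

*Proof.* The case of at most one edge is immediate. If $T$ has $e\ge2$ edges, take a deepest node $v$ with at least $e/3$ edges below it. Each branch below $v$ has at most $\lceil e/3\rceil$ edges, so some set of these branches has between $e/3$ and $2e/3$ edges in total.

Let $T_1$ consist of these branches, attached to a root of weight zero. Let $T_2$ be $T$ with the branches removed. Form $T_3$ from $T_2$ by contracting the path from the root to $v$ and adding up its weights. Then $F_T=\max(F_{T_2},F_{T_3}+F_{T_1})$, and each of the three trees has at most $2e/3$ edges. ∎

We will sweep a formula from its leaves toward its root, halving the depth at each stage. For $D\ge1$, put $j_0=D$ and $j_r=\lceil j_{r-1}/2\rceil$, stopping at $j_q=1$. The following lemma shows that each stage may lose a factor polynomial in the number of gates that remain.

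**Lemma 2.** *Let $\kappa$ be a nonnegative cost on a class of formulas closed under taking subformulas, with cost zero at depth zero, and let $A,a\ge1$. For a formula $\Phi$, write $\kappa_j$ for the total cost of its $2^j$ subformulas rooted at depth $j$. Suppose that for every $\Phi$ of depth $D\ge1$ there are numbers $\mu_0,\dots,\mu_q$ with*

$$\mu_0\le A2^{aD},\qquad \mu_r\le2^{aj_r}(\mu_{r-1}+\kappa_{j_r}),\qquad \kappa(\Phi)\le2^a\mu_q .$$

*Then $\kappa(\Phi)\le A2^{(4a+3)D}$.*

*Proof.* Since $j_r\le\frac23j_{r-1}$, we have $j_r+\dots+j_q\le3j_r$. Unrolling the inequalities gives

$$\kappa(\Phi)\le A2^{4aD}+\sum_{j=1}^{D}2^{4aj}\kappa_j .$$

By induction, $\kappa_j\le2^jA2^{(4a+3)(D-j)}$. The right side is therefore at most $A2^{(4a+3)D}\bigl(\frac18+\sum_{j\ge1}4^{-j}\bigr)$, and the last factor is less than one. ∎

### 3.2 Tame Spaces

Let $V$ be a space of real polynomials, let $c$ be real, and let $\rho>0$. We say that $V$ is *$m$-tame at $(c,\rho)$* if it lies in the span of real polynomials $g_0,\dots,g_{m-1}$ satisfying

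$$|g_i(c+\rho z)-z^i|\le|z|^{i+1}\quad\text{for all complex } z \text{ with } |z|\le1. \tag{2}$$

The $g_i$ may have any degree. They are linearly independent, because they vanish to different orders at $c$. Tameness is preserved when we decrease $\rho$ (rescale the $g_i$), increase $m$ (add monomials), or pass to a subspace.

We say that $V$ is *$m$-tame on* a closed bounded interval $I$ if it is $m$-tame at $(c,20|I|)$ for every $c\in I$. This property passes to subintervals. The polynomials of degree at most $s$ are $(s+1)$-tame on every such interval.

Our aim is to replace $m$ by $\dim V$, at the price of subdividing $I$. We first describe how a subspace looks at different scales. For each integer $t\ge0$, call $[2^{-t-1},2^{-t}]$ a *shell*. A *run* is a union of consecutive shells, possibly infinitely many.

**Lemma 3.** *Let $g_1,\dots,g_k$ be linearly independent, let $V$ be a subspace of their span, let $a_1<\dots<a_k$ be integers, and let $u\ge2k$ be an integer. One can discard at most $(3k^2+1)u$ shells, including the first $u$, so that the remaining shells form $O(k^2)$ runs with the following property. For each run there are an index set $P$ and a basis*

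$$b_i=g_i+\sum_{l\notin P}\gamma_{il}\,g_l\qquad(i\in P)$$

*of $V$ such that $|\gamma_{il}|\,x^{a_l-a_i}\le2^{-u}$ for all $x$ in the run.*

*Proof.* We may assume $V\ne0$. Write a basis of $V$ as the rows of a matrix in the coordinates $g_1,\dots,g_k$, and let $\Delta_P$ be its maximal minor on the columns $P$. For $\nu=0,1,\dots$, put $x_\nu=2^{-u\nu}$ and choose $P_\nu$ to maximize $|\Delta_P|\prod_{i\in P}x_\nu^{a_i}$.

There is a unique basis of the stated form for $P=P_\nu$. By Cramer's rule, $\gamma_{il}=\pm\Delta_{P-i+l}/\Delta_P$, so

$$|\gamma_{il}|\,x_\nu^{a_l-a_i}\le1. \tag{3}$$

Consequently every $f=\sum f_lg_l$ in $V$ satisfies

$$\max_l|f_l|\,x_\nu^{a_l}\le k\max_{i\in P_\nu}|f_i|\,x_\nu^{a_i}. \tag{4}$$

We claim that, for each set $H=\{h,\dots,k\}$, we have $|P_{\nu+1}\cap H|\le|P_\nu\cap H|$. Otherwise $(P_\nu\cap H)\cup(P_{\nu+1}\setminus H)$ has fewer than $\dim V$ elements, and some nonzero $f\in V$ has all of these coordinates zero. For this $f$, the right side of (4) is attained at an index $i<h$ for $\nu$, and at an index $l\ge h$ for $\nu+1$. Both $f_i$ and $f_l$ are nonzero, and

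$$|f_l|\,x_\nu^{a_l}\le k|f_i|\,x_\nu^{a_i},\qquad |f_i|\,x_{\nu+1}^{a_i}\le k|f_l|\,x_{\nu+1}^{a_l}.$$

Multiplying gives $2^{u(a_l-a_i)}\le k^2$, contradicting $u\ge2k$.

By the claim, the sum of the indices in $P_\nu$ decreases whenever the set changes. There are therefore at most $k^2$ changes. Keep the block of $u$ shells $[x_{\nu+1},x_\nu]$ if $\nu\ge1$ and $P_{\nu-1}=P_\nu=P_{\nu+1}=P_{\nu+2}$, and discard it otherwise. At most $3k^2+1$ blocks are discarded, and consecutive kept blocks have the same $P$.

For a kept block, (3) holds at both $x_{\nu-1}$ and $x_{\nu+2}$. As $a_l-a_i$ is a nonzero integer, one of these two inequalities gives the required bound throughout the block. ∎

### 3.3 Counting Scales

Before counting events, we count the scales at which they occur around a given point.

**Lemma 4.** *Suppose that the leaves of a formula of depth $D$ lie in a space that is $m$-tame at $(c,\rho)$. Then only $(2m)^{O(1)}2^{O(D)}$ shells contain a number $|\lambda-c|/\rho$ for which $\lambda$ is an event.*

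*Proof.* By translation, scaling, and reflection, it suffices to take $(c,\rho)=(0,1)$ and to consider positive events. Let $\kappa(\Phi)$ be the number of shells containing an event of $\Phi$. We verify the hypotheses of Lemma 2 for formulas with leaves in the given space.

Call a space *$\delta$-separated* on a run if it has a basis $(b_i)$, and there are distinct integers $(a_i)$, such that $|b_i(x)/x^{a_i}-1|\le\delta$ throughout the run. Suppose that such a space has dimension at most $K$ and that $\delta\le1$. Apply Lemma 3 to any subspace, with $u=2K+5$. After $O(K^3)$ shells are discarded, the run splits into $O(K^2)$ runs on which the subspace is $\delta'$-separated, where

$$\delta'=\delta+2K2^{-u}=\delta+K4^{-K}/16. \tag{5}$$

At stage $r$ we will have a partition of the shells into discarded shells and runs. No run contains a breakpoint of a gate of depth at least $j_r$. On each run, the polynomials computed at depth $j_r$ span a $\frac12$-separated space. Let $\mu_r$ be the number of runs plus the number of discarded shells.

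For stage zero, discard the first two shells. By (2), the span of $g_0,\dots,g_{m-1}$ is $\frac14$-separated on the rest. Apply the preceding step with $K=m$ to the span of the leaves. This gives $\mu_0=O(m^3)$.

For stage $r\ge1$, discard the at most $\kappa_{j_r}$ shells containing a breakpoint of a gate of depth at least $j_r$. At most $\mu_{r-1}+\kappa_{j_r}$ runs remain. On each, the gates at depth $j_r$ compute polynomials that span a subspace of the previous space. Apply the same step with $K=2^{j_{r-1}}\le4^{j_r}$. Then

$$\mu_r\le2^{O(j_r)}(\mu_{r-1}+\kappa_{j_r}).$$

The values of $K$ after stage zero are distinct, so the increments in (5) total less than $\frac14$. Thus $\delta$ never exceeds $\frac12$.

At the last stage, every event within a run is a zero of the nonzero difference of the two inputs to the root. This difference lies in a $\frac12$-separated space of dimension at most two. A nonzero multiple of one basis element has no zero in the run. A combination $\alpha b_1+\beta b_2$ with $\alpha\beta\ne0$ can vanish only where $|\alpha/\beta|\,x^{a_1-a_2}\in[\frac13,3]$, a range that meets $O(1)$ shells. Hence $\kappa(\Phi)=O(\mu_q)$, and Lemma 2 applies. ∎

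### 3.4 Reducing Tameness to Dimension

The *Wronskian* of linearly independent polynomials $f_1,\dots,f_k$ is the nonzero polynomial $\det(f_i^{(l-1)})_{i,l\le k}$. A change of basis multiplies it by a nonzero constant. We use two classical facts.

The first combines Jensen's formula with a lemma of Landau [14, §3.9]. Suppose that $W$ is holomorphic on $|z-x|\le R$, that $W(x)\ne0$, and that $|W|\le e^M|W(x)|$ on this disk, where $M>1$. Then $W$ has $O(M)$ zeros $\zeta$ in $|z-x|\le R/2$, counted with multiplicity, and

$$\frac{W'(z)}{W(z)}=\sum_\zeta\frac1{z-\zeta}+O(M/R)\qquad\text{for }|z-x|\le R/4. \tag{6}$$

The second is the factorization used by Pólya [11]. Let $W_i$ be the Wronskian of $f_1,\dots,f_i$, put $W_0=W_{-1}=1$, and let $\varphi_i=W_iW_{i-2}/W_{i-1}^2$. On a disk about a real point $c$ where no $W_i$ vanishes, the span of $f_1,\dots,f_k$ has the basis

$$\varphi_1,\qquad \varphi_1\int_c\varphi_2,\qquad \varphi_1\int_c\Bigl(\varphi_2\int_c\varphi_3\Bigr),\qquad\dots \tag{7}$$

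**Lemma 5.** *Let $W$ be the Wronskian of linearly independent members of a space that is $m$-tame at $(0,1)$. There is a set $Z$ of $(2m)^{O(1)}$ complex numbers, containing all zeros of $W$ in $|z|\le\frac1{10}$, such that on this disk*

$$\left|\frac{W'(z)}{W(z)}\right|\le\frac{(2m)^{O(1)}}{\min(1,\operatorname{dist}(z,Z))}.$$

*Proof.* Apply Lemma 3 to the span of the given polynomials, using $g_0,\dots,g_{m-1}$ from (2), the exponents $a_i=i$, and $u=Cm^3$ for a large integer constant $C$. The first kept shell provides a point $x$ with $2^{-O(m^5)}\le x\le2^{-u}$, and a basis $(b_i)_{i\in P}$. We may take $W$ to be the Wronskian of this basis.

We have $|\gamma_{il}|\le x^{-m}$, and hence $|b_i|\le2mx^{-m}$ on the unit disk. Cauchy's estimates then give $|W|\le2^{(2m)^{O(1)}}$ on $|z|\le\frac12$.

For a lower bound, put $\beta_i(z)=b_i(xz)/x^i$. By (2) and Lemma 3,

$$|\beta_i(z)-z^i|\le m2^{m-u}\qquad\text{for }|z|\le2.$$

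Each derivative of $\beta_i$ at $1$, of order less than $m$, is therefore within $m!\,m2^{m-u}$ of the corresponding derivative of $z^i$. The Wronskian matrix of the monomials $z^i$, $i\in P$, has entries at most $m!$ at this point. Its determinant is the Vandermonde product of the exponents, a nonzero integer. Replacing the monomials by the $\beta_i$ changes the determinant by at most $2^{O(m^3)-u}$, which is less than $\frac12$ for large $C$. Undoing the scaling gives $|W(x)|\ge\frac12x^{m^2}$.

We may assume $x\le0.01$. Apply (6) with $R=0.48$ and $M=(2m)^{O(1)}$, and let $Z$ be the set of zeros appearing there. ∎

The next lemma is the main step. It does not cover all of $I$ by tame intervals, since that could require infinitely many intervals near a zero of a Wronskian. Lemma 4 lets us omit all but a few of them.

**Lemma 6.** *Let the leaves of a formula of depth $j$ span a space $V$ that is $m$-tame on $I$. The events of the formula in $I$ can be covered by $(2m)^{O(1)}2^{O(j)}$ points and closed subintervals of $I$, such that the subintervals have disjoint interiors and $V$ is $2^j$-tame on each.*

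*Proof.* Let $k=\dim V\le\min(m,2^j)$. If $k=0$ there are no events. Normalize so that $I=[-\frac1{40},\frac1{40}]$; then $V$ is $m$-tame at $(c,1)$ for every $c\in I$.

Choose a basis of $V$, and apply Lemma 5 to each of $W_1,\dots,W_k$. Let $Z$ be the union of the resulting sets together with the point $0$, and put $d(c)=\operatorname{dist}(c,Z)$.

Suppose that $c\in I$ and $d(c)>0$. The disk of radius $d(c)/2$ about $c$ lies in $|z|\le\frac1{10}$. On this disk no $W_i$ vanishes, and $|\varphi_i'/\varphi_i|\le(2m)^{O(1)}/d(c)$. Scale each $\varphi_i$ so that $\varphi_i(c)=1$. For a suitable $M=(2m)^{O(1)}$ with $M\ge2$, independent of $c$, and for $\rho=d(c)/M$, we then have

$$|\log\varphi_i(c+\rho z)|\le\frac{|z|}{2k}\qquad\text{for }|z|\le1.$$

After multiplication by constants, the basis (7) becomes $g_0,\dots,g_{k-1}$, where

$$g_i(c+\rho z)=z^i\cdot i!\int_{1\ge t_1\ge\dots\ge t_i\ge0}\varphi_1(c+\rho z)\prod_{l=1}^{i}\varphi_{l+1}(c+\rho zt_l)\,dt .$$

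The factor multiplying $z^i$ is an average of numbers within $e^{|z|/2}-1\le|z|$ of one. Therefore

$$V\text{ is $k$-tame at }(c,\,d(c)/M). \tag{8}$$

Assign each event in $I$ to a nearest point of $Z$. Fix $\zeta\in Z$, and let $c_\zeta$ be the point of $I$ nearest to $\zeta$. An event $\lambda$ assigned to $\zeta$ satisfies

$$d(\lambda)=|\lambda-\zeta|\ge|\lambda-c_\zeta|.$$

Put $c_\zeta$ in the cover. By Lemma 4, all other events assigned to $\zeta$ lie in $(2m)^{O(1)}2^{O(j)}$ sets of the form $\{\lambda\in I: h\le|\lambda-c_\zeta|\le2h\}$.

Divide each such set into $O(M)$ intervals of length at most $h/(40M)$, and keep those that contain an event assigned to $\zeta$. On a kept interval $d\ge h/2$, so (8) shows that $V$ is $k$-tame on that interval. Any interval of length zero is treated as a point.

Finally, cut the union of all kept intervals at all of their endpoints. This at most doubles their number, makes their interiors disjoint, and preserves tameness. ∎

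### 3.5 Counting Events

**Theorem 1.** *A formula of depth $D$ whose leaves are univariate real polynomials of degree at most $s$, where $s\ge1$, has at most $(s+1)^{O(1)}2^{O(D)}$ events.*

*Proof.* We apply Lemma 2 again, now with $\kappa(\Phi)$ equal to the number of events of $\Phi$.

At stage $r$ we cover all events of $\Phi$ by a total of $\mu_r$ points and closed intervals with disjoint interiors. On each interval, the gates at depth $j_r$ compute polynomials whose span is $2^{j_r}$-tame there.

For stage zero, apply Lemma 6 with $m=s+1$ to an interval containing all events. This gives $\mu_0\le(s+1)^{O(1)}2^{O(D)}$.

For stage $r\ge1$, cut the intervals at all breakpoints of gates of depth at least $j_r$, and add all endpoints to the cover. At most $\mu_{r-1}+\kappa_{j_r}$ intervals result. On each, replace the gates at depth $j_r$ by the polynomials they compute. We obtain a formula of depth $j_r$ that has the same events as $\Phi$ in the interior of the interval.

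The leaves of this formula lie in a space that is $m$-tame on the interval, for $m=2^{j_{r-1}}\le4^{j_r}$. Note that this value of $m$ does not depend on $s$. Applying Lemma 6 on every interval gives the next cover, with

$$\mu_r\le2^{O(j_r)}(\mu_{r-1}+\kappa_{j_r}).$$

At the last stage, the events interior to an interval are zeros of one nonzero polynomial from a space that is $2$-tame there. Lemma 5, applied to this single polynomial, shows that there are $O(1)$ of them. Thus $\kappa(\Phi)=O(\mu_q)$, and the theorem follows from Lemma 2. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $T$ has $n\ge2$ nodes, whose weights are univariate real polynomials of degree at most $s$, where $s\ge1$, then $F_T$ has at most $(ns)^C$ breakpoints. On each interval between breakpoints, a single subtree is optimal throughout.*

*Proof.* The bound follows from Lemma 1 and Theorem 1. Between breakpoints, $F_T$ is a polynomial that agrees with some $w_S$ at infinitely many points, and so equals $w_S$. ∎

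Theorem 1 applies equally to other dynamic programs of small depth. For example, a graph of treewidth $k\ge1$ has a binary tree decomposition of width $O(k)$ and depth $O(\log n)$ [3]. In the usual dynamic program for maximum-weight independent sets, each table entry is a maximum of $2^{O(k)}$ sums. The resulting formula has depth $O(k\log n)$, so weights of degree at most $s$ give $s^{O(1)}n^{O(k)}$ breakpoints.

## 4 Solving the Parametric Problem

The covers constructed above are needed only for the analysis. To compute $F_T$, it is enough to evaluate (1) directly, as in Listing 1. We store each function as a sorted list of intervals, each labeled with a polynomial and a set of nodes having that total weight.

For each node $v$, in postorder:

1. Merge the lists for the functions $F_c^+$, over the children $c$ of $v$.
2. On each resulting interval, add $w_v$ to the children's polynomials, and add $v$ to the union of their node sets.
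3. Join adjacent intervals with equal polynomials, keeping either node set. The result represents $F_v$.
4. Cut each interval with a nonzero polynomial at the roots of that polynomial. Replace negative pieces by zero and the empty set. The result represents $F_v^+$.

Listing 1: Computing the optimal subtrees for polynomial weights.

**Theorem 3.** *For univariate polynomial weights with rational coefficients, Listing 1 takes time polynomial in $n$, the degree $s$, and the bit length of the coefficients. Within polynomial time we can also maximize $w_S(\lambda)$ jointly over all subtrees $S$ and all $\lambda$ in a given closed interval with rational endpoints.*

*Proof.* By Theorem 2, every $F_v$ has polynomially many pieces. Step 4 multiplies their number by at most $s+1$, and step 1 merges at most $n$ lists.

Every stored polynomial is the sum of a subset of the input weights, and every finite endpoint is a root of a nonzero polynomial of this kind. Thus neither degrees nor bit lengths compound. Isolating and comparing these roots, and finding signs between them, take polynomial time [1].

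For the joint optimum, maximize each polynomial in the final list over the given interval, and compare the resulting algebraic numbers. ∎

**Corollary 1.** *Suppose that $w_v(\lambda)=\sum_{l\ge0}a_{vl}\lambda^l$, where $|a_{vl}|\le2^{-l}$ and each $a_{vl}$ can be computed to $p$ bits in time polynomial in $n$, $l$, and $p$. Then the maximum of $w_S(\lambda)$, over subtrees $S$ and $\lambda\in[-1,1]$, can be attained to within additive error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Truncate each series at degree $O(\log(n/\varepsilon))$ and round its coefficients, so that every weight changes by at most $\varepsilon/(2n)$ on $[-1,1]$. Then apply Theorem 3. ∎

## 5 Limits on Improving Our Bound

### 5.1 Quadratic Weights

For the upper envelope of $n$ polynomials of fixed degree, the number of breakpoints is nearly linear in $n$ [13]. For subtrees this already fails at degree two.

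**Theorem 4.** *For $s\ge2$, there are $n$-node trees with weights of degree at most $s$ for which $F_T$ has $\Omega(s\,n^{\log_{12}16})$ breakpoints. Here $\log_{12}16>1.11$.*

*Proof.* Let

$$A(x)=\sum_{i=1}^{6}\bigl(2-(x-2i)^2\bigr)^+-\frac{99}{50},\qquad B(x)=A\bigl(x-\tfrac1{10}\bigr)^++A\bigl(x+\tfrac1{10}\bigr)^+-\frac1{50}.$$

For $|y|\le0.3$, we have $A(p+y)=\frac1{50}-y^2$ when $p=2,4,\dots,12$, and $A(p+y)=\frac1{50}-2y^2$ when $p=3,5,\dots,11$.

At each of these even integers both positive parts in $B$ are positive. At distance $\frac1{10}$ from each of the odd integers, one is positive and the argument of the other is negative. In all sixteen cases, substitution shows that $B(x)=-2(x-x_0)^2$ near the point $x_0$ in question.

We build trees with functions $G_h$ such that $G_h(\lambda)=-(\lambda-c)^2$ near each of $16^h$ points $c$. Start with a single node of weight $-\lambda^2$. Given $G_h$, put

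$$G_{h+1}(\lambda)=\frac{\varepsilon^2}{2}\left[\sum_{\pm}\left(\sum_{i=1}^6\Bigl(2+\varepsilon^{-2}G_h\bigl(\lambda-\varepsilon(2i\pm\tfrac1{10})\bigr)\Bigr)^+-\frac{99}{50}\right)^{+}-\frac1{50}\right].$$

By (1), this is the function of a tree made from three new nodes and twelve copies of the previous tree. Its weights still have degree at most two.

For small $\varepsilon$, each old point $c$ satisfies $G_{h+1}(c+\varepsilon x)=\varepsilon^2B(x)/2$ for $0\le x\le14$, and so produces sixteen new points. We obtain at least $16^h-1$ breakpoints with $O(12^h)$ nodes. Other values of $n$ are reached by adding leaves of weight zero.

Finally, substitute for $\lambda$ a scaled Chebyshev polynomial of degree $\lfloor s/2\rfloor$ that sweeps an interval containing all the breakpoints $\lfloor s/2\rfloor$ times. ∎

### 5.2 Bounded Crossings Do Not Suffice

Say that continuous weights have *crossing number at most $s$* if every linear combination of the weights and the constant function changes sign at most $s$ times. Polynomials of degree at most $s$ have this property.

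**Theorem 5.** *For all positive integers $b$ and $L$, there is a tree with $n=(b+1)^L$ nodes and piecewise linear weights of crossing number at most $s=2^b(n+1)^L$, in which at least $2^{bL}$ subtrees are each uniquely optimal for some $\lambda$.*

*Proof.* We construct a finite sequence of weight vectors with distinct, unique optimal subtrees, and interpolate linearly between them. It suffices to bound the number of sign changes of any affine function along the sequence. We start with one node and one vector, and perform the following step $L$ times.

Attach new leaves $(v,1),\dots,(v,b)$ to every existing node $v$, and let $n'$ be the new number of nodes. For each $J\subseteq\{1,\dots,b\}$, define the subspace

$$H_J=\Bigl\{w\in\mathbb R^{n'}: w_v+\sum_{i\in J}w_{(v,i)}=0\text{ for every old node }v\Bigr\}.$$

An affine function vanishing on $H_J$ is a linear combination of its defining equations. If the function is nonzero, its coefficients determine $J$. Hence a hyperplane contains at most one of these subspaces.

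Choose points $p_J\in H_J$ one at a time, so that each new leaf $(v,i)$ has positive weight for $i\in J$ and negative weight otherwise. These conditions define a nonempty open subset of $H_J$. We can therefore also avoid every affine hull of earlier points that does not contain $H_J$.

Consider the points $p_J$ lying in a given hyperplane. At most one of them lies in the affine hull of its predecessors in that hyperplane, so there are at most $n'+1$ of them. Thus any $n'+2$ of the points affinely span $\mathbb R^{n'}$. This is an open condition, so there are small balls about the points such that no hyperplane meets more than $n'+1$ balls.

The new sequence has one block for each $J$. It consists of the vectors $p_J+\varepsilon w$, where $w$ runs through the old sequence, extended by zeros, and $\varepsilon>0$ is small enough that the block lies in its ball.

In this block, an optimal subtree containing $v$ includes exactly the new leaves $(v,i)$ with $i\in J$. Together with these leaves, $v$ contributes $\varepsilon w_v$. The unique optimal subtree is therefore the old one with these leaves added. The leaves at the root identify $J$, so the number of optima is multiplied by $2^b$.

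If the old sequence has crossing number at most $\sigma$, the new one has crossing number at most $2^b+(n'+1)\sigma$. Starting from $\sigma=0$, this gives at most $2^b(n+1)^L$ after $L$ steps. ∎

For fixed $L$ and growing $b$, the number of optima in Theorem 5 is $(ns)^{L-o(1)}$, so no polynomial bound holds. Taking $b=L^3$ gives $n^{\Omega(\log s/\log\log s)}$, close to the bound obtained by counting crossings.

For polynomial weights, a large gap remains between Theorems 2 and 4. It would be interesting to find the true exponent of $n$, and to know whether the dependence on $s$ is linear. We also do not know whether an exponent independent of the degree is possible when the weights depend on two or more parameters.
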